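# Quilting Multiplicative Attribute Graphs at Optimal Cost for Every Initiator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the Multiplicative Attribute Graph Model (MAGM) can be sampled by quilting or hashing. The answer covers every initiator matrix, every attribute distribution, and $d=\lceil c\log_2 n\rceil$ attributes for any constant $c$. We give a sampler with total variation error $o(1)$ and running time $n^{\omega+o(1)}$, where $\omega$ has a single-letter information-theoretic formula. Except possibly at one critical value of $c$, no sampler that finds its edges by letting nodes hash themselves into common patches has a smaller exponent. It follows that every MAGM with balanced binary attributes can be sampled in time $n^{o(1)}(n^{8/5}+\mathbb E|E|)$. It also follows that quilting cannot always achieve almost linear time, and that Wyner's common information is an obstruction.

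## 1 Introduction

This paper is about the cost of drawing a large graph from a statistical model. Goodness-of-fit tests, motif tests and extrapolation all need such draws. On a sparse graph one would like to pay for the edges that are present and not for all $n^2$ pairs.

The Kronecker Product Graph Model (KPGM) of Leskovec et al. (2010) allows this. The more expressive MAGM of Kim and Leskovec (2010) gives each of $n$ nodes $d$ random attributes, and its edge probability matrix is no longer a Kronecker power.

Yun and Vishwanathan (2012a) sampled the MAGM in time $O(|E|\log^3 n)$ by quilting KPGM graphs together, assuming balanced attributes and $d=\log_2 n$. They left open the analysis of unbalanced attributes and the design of a sampler for larger $d$, for which they suggested hashing or inverted indices. Their later sampler (2012b) handles more parameters, but still pays for every edge of a KPGM on $2^d$ nodes.

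The open case is the one in which the graph is sparse. For both initiators in their experiments, with balanced attributes, a bounded average degree requires $d>\log_2 n$.

In this paper we find the optimal exponent $\omega$ for the whole approach of quilting and hashing. Theorems 1 and 2 give an algorithm that attains it, and Theorem 3 gives a matching unconditional lower bound. The formula has the following consequences, stated here for binary attributes and up to factors $n^{o(1)}$.

- Every initiator and attribute distribution can be sampled in time $n+\mathbb E|E|+(2^d\,\mathbb E|E|)^{1/2}$. This is linear when $d\le\log_2 n$.
- With balanced attributes, every initiator can be sampled for every $c$ in time $n^{8/5}+\mathbb E|E|$. The time drops to $n^{3/2}$ when the average degree is bounded.
- Linear cost is impossible for quilting even with balanced attributes and the initiator $\left(\begin{smallmatrix}1&1/3\\1/3&1\end{smallmatrix}\right)$.
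- With very unbalanced attributes, the optimal exponent for graphs of bounded average degree can be arbitrarily close to $2$.

### 1.1 Notation and Preliminaries

Logarithms are to base 2. We write $H$, $I$ and $D$ for entropy, mutual information and relative entropy. The *type* of a word, or of a tuple of words of equal length, is the empirical distribution of its coordinates. Appendix B states the standard estimates that we use. Time is measured on a random access machine with unit-cost real arithmetic and unit-cost uniform, geometric and Poisson variates.

The common information of Wyner (1975) of a pair $(X,Y)$ with law $\pi$ is
$$C_W(\pi)=\min\{I(X,Y;U): I(X;Y\mid U)=0\}.$$

## 2 Multiplicative Attribute Graph Model

Fix a finite alphabet $\Sigma$, a distribution $\mu$ on $\Sigma$ with full support, a nonzero initiator $\Theta=(\theta_{ab})\in[0,1]^{\Sigma\times\Sigma}$, and a constant $c>0$. Put $d=\lceil c\log n\rceil$ and $\nu=1/c$, so that $n$ is within a constant factor of $2^{\nu d}$. Asymptotic notation refers to $n\to\infty$ with these parameters fixed.

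The nodes receive independent attribute vectors $f(1),\dots,f(n)\sim\mu^{\otimes d}$. Given these, each directed edge $(i,j)$ is present independently with probability $Q(f(i),f(j))$, where
$$Q(x,y)=\prod_{k=1}^d\theta_{x_ky_k}.$$
The usual model has $\Sigma=\{0,1\}$, and it is *balanced* if $\mu$ is uniform. Larger alphabets also cover periodic sequences of different initiators, since one period can be treated as one letter. Put
$$Z=\sum_{a,b}\mu_a\mu_b\theta_{ab},\qquad z=-\log Z,\qquad \pi^*_{ab}=\mu_a\mu_b\theta_{ab}/Z,\qquad e_M=n^2Z^d.$$
The expected number of edges other than loops is $(1-1/n)e_M$.

### 2.1 Sampling

A sampler receives the attributes and returns an edge set. Its *error* is the total variation distance between the joint law of attributes and output and the corresponding law under the MAGM.

**Definition 1 (Quilting Sampler).** A quilting sampler has a finite set of *patches* and works in three stages.

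1. It computes an advice string $r$ of $n^{o(1)}$ bits by any randomized procedure, with access to all the attributes.
2. Each node $i$ draws sets $S_i$ and $T_i$ of patches, which it joins as a source and as a target. Given the attributes and $r$, the nodes draw independently, and the law of $(S_i,T_i)$ depends only on $f(i)$ and $r$.
3. It outputs, by any procedure, a graph in which every edge $(i,j)$ with $i\ne j$ satisfies $S_i\cap T_j\ne\emptyset$.

Its *cost* is $n+\sum_i(|S_i|+|T_i|)+\sum_{i\ne j}|S_i\cap T_j|$. All other computation is free.

The algorithm of Yun and Vishwanathan (2012a), run with exact KPGM samples, has this form. Its advice is the largest multiplicity of an attribute vector, and there are that many patches for each vector. A target joins the patches of its own vector, and a source joins those listed in its rows of the KPGM samples. The definition also covers schemes that store nodes in hash tables or inverted lists and inspect collisions, with arbitrary hash functions fixed in advance.

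The closest earlier work concerns search. Dubiner (2010) characterized the cost of finding a planted pair by bucketing in information-theoretic terms. Andoni et al. (2017) and Ahle and Knudsen (2020) study related filters, and Beame and Rashtchian (2017) use a model similar to Definition 1 for similarity joins. Sampling differs from search because a pair need only be seen with its edge probability, while the edges must come out independent.

Among samplers, that of Rohe et al. (2018) requires an edge probability matrix of low rank. Bakshi et al. (2022) sample edges for kernels that have fast density estimators. Neither covers a general initiator at large $d$.

## 3 The Quilting Exponent

Let $\mathcal P$ be the set of distributions on $\{(a,b):\theta_{ab}>0\}$. For $(X,Y)\sim\pi\in\mathcal P$ define
$$\alpha=\nu-D(\pi_X\|\mu),\qquad \beta=\nu-D(\pi_Y\|\mu),\qquad \kappa=-\mathbb E\log\theta_{XY},$$
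$$\gamma=\alpha+\beta-I(X;Y)-\kappa=2\nu-z-D(\pi\|\pi^*).$$
A pair of type $\pi$ is an edge with probability $2^{-\kappa d}$. In expectation there are about $2^{\alpha d}$ possible sources, $2^{\beta d}$ possible targets and $2^{\gamma d}$ edges of this type. The types that matter therefore form the compact set
$$\mathcal K=\{\pi\in\mathcal P:\alpha,\beta,\gamma\ge0\}.$$

Let $U$ be a finite random variable jointly distributed with $(X,Y)$, and let $s,t\ge0$ satisfy $s+t=\kappa$. Put
$$\tau_1=\alpha+I(U;Y\mid X)-s,\qquad \tau_2=\beta+I(U;X\mid Y)-t,\qquad \tau_3=\gamma+I(X;Y\mid U).$$

**Definition 2 (Quilting Exponent).**
$$\tau(\pi)=\min_{U,s,t}\max\{\tau_1,\tau_2,\tau_3\},\qquad \omega=\max\Big\{1,\ c\max_{\pi\in\mathcal K}\tau(\pi)\Big\}.$$
If $\mathcal K$ is empty, then $\omega=1$.

The variable $U$ describes a family of rectangles covering the pairs of type $\pi$. A source lies in about $2^{dI(U;Y|X)}$ of them and keeps a fraction $2^{-sd}$ of these memberships. Thus $\tau_1$ counts source memberships, $\tau_2$ counts target memberships, and $\tau_3$ counts collisions. The three conditional informations are those of the region of tension of Prabhakaran and Prabhakaran (2014).

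For fixed $\pi$, each of the three is an average over $u$ of a function of the law of $(X,Y)$ given $U=u$. By Carathéodory's theorem, $|\Sigma|^2+3$ values of $U$ suffice to preserve $\pi$ and all three averages. We therefore minimize a continuous function over a fixed compact set of channels $P_{U|XY}$ and proportions in which to split $\kappa$. It follows that the minimum is attained and $\tau$ is continuous. A grid search finds the minimum to within $o(1)$ in time polynomial in $d$, uniformly in $\pi$.

## 4 Quilting Algorithm

Split the coordinates into $\lfloor\sqrt d\rfloor$ blocks of nearly equal length. The *class* of a pair $(x,y)$ is the list of its types on the blocks. There are $2^{o(d)}$ classes, and the class determines the type. We cover each class with a product of small codes, a device used for near neighbor search by Becker et al. (2016).

**Lemma 1 (Rectangle Cover).** Consider a class of type $\pi\in\mathcal P$ and a channel $P_{U|XY}$ with at most $|\Sigma|^2+3$ outputs. In time $2^{o(d)}$ one can construct a description of $L$ rectangles $\mathcal A_u\times\mathcal B_u\subseteq\Sigma^d\times\Sigma^d$ that cover the class and have the following properties.

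(i) The numbers $A=n\mu^{\otimes d}(\mathcal A_u)$ and $B=n\mu^{\otimes d}(\mathcal B_u)$ do not depend on $u$. Uniformly in the class and the channel,
$$LA\le2^{d(\alpha+I(U;Y|X)+o(1))},\qquad LB\le2^{d(\beta+I(U;X|Y)+o(1))},$$
$$LAB\le2^{d(\gamma+\kappa+I(X;Y|U)+o(1))}.$$

(ii) In time $2^{o(d)}$ one can compute $A$, $B$, and the number $h(x,y)$ of rectangles containing a given pair. In the same time one can count the $u$ with $x\in\mathcal A_u$ and return the one of any given rank, and likewise for $\mathcal B_u$.

*Proof.* See Appendix A.

We cannot afford to list the nodes of a rectangle, so we do not know how many edges to draw in it. Instead, each rectangle gets many patches, each holding a small random sample of its nodes. We pad both member lists of a patch to a fixed length and pick one position in each. Every pair of the rectangle is then proposed with essentially the same known probability, whatever the number of nodes. Using a Poisson number of patches makes the proposal counts independent.

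Subsampled hash tables were used for density estimation by Backurs et al. (2019), and Poisson proposals followed by rejection were used by Yun and Vishwanathan (2012b).

**Algorithm 1.** Sample each loop $(i,i)$ directly. Then do the following for every class whose type $\pi\in\mathcal P$ has $\min\{\alpha,\beta,\gamma\}\ge-d^{-1/2}$.

1. Find $U,s,t$ attaining $\tau(\pi)$ to within $o(1)$, and construct the rectangles of Lemma 1.
2. Set $q=2^{-\kappa d}$, $w=\min\{-\ln(1-q),d^2\}$, $K=6d^2$, and
$$p_S=\min\{2^{-sd},1/A\},\qquad p_T=\min\{2^{-td},1/B\},\qquad R=\frac{wK^2}{p_Sp_T}.$$
Rectangle $u$ has patches $(u,1),\dots,(u,\lceil6R\rceil)$.
3. Each node $i$ joins each patch $(u,l)$ with $f(i)\in\mathcal A_u$ as a source with probability $p_S$. It joins each patch with $f(i)\in\mathcal B_u$ as a target with probability $p_T$. All these choices are independent.
4. For each rectangle with a nonempty patch, draw $R_u\sim\mathrm{Poisson}(R)$. In each nonempty patch $(u,l)$ with $l\le R_u$, draw $k,k'$ independently and uniformly from $\{1,\dots,K\}$. If the patch has a $k$-th source $i$ and a $k'$-th target $j$, propose $(i,j)$.
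5. For each proposal with $i\ne j$ whose attributes lie in the current class, add $(i,j)$ to $E$ with probability $1/h(f(i),f(j))$.

**Theorem 1 (Correctness).** Algorithm 1 has error $2^{-\Omega(\sqrt d)}$.

*Proof.* See Appendix A.

### 4.1 Time Complexity

**Theorem 2 (Running Time).** Algorithm 1 is a quilting sampler without advice. Its expected cost and its expected running time, including all computation, are at most $n^{\omega+o(1)}$.

*Proof.* See Appendix A.

## 5 Optimality

Call the parameters *critical* if $\max_{\pi\in\mathcal P}\min\{\alpha,\beta,\gamma\}=0$. This maximum increases strictly with $\nu$, so for given $\Theta$ and $\mu$ at most one $c$ is critical. For larger $c$, with high probability the graph has no edges other than loops.

The lower bound has two steps. The first bounds the cost of any fractional cover of a type.

**Lemma 2 (Cost of a Cover).** Let $\pi\in\mathcal P$ be a type of length $d$, and let $\phi_u,\psi_u:\Sigma^d\to[0,1]$ be finitely many functions. Suppose that
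$$\sum_u\phi_u(x)\psi_u(y)\ge2^{-\kappa d}/d$$
for at least a quarter of the pairs of type $\pi$. Put $\Phi_u=n\,\mathbb E\phi_u$ and $\Psi_u=n\,\mathbb E\psi_u$, with expectations under $\mu^{\otimes d}$. Then
$$\sum_u(\Phi_u+\Psi_u+\Phi_u\Psi_u)\ge2^{d\tau(\pi)-O(\log d)}.$$

*Proof.* See Appendix A.

The second step shows that a sampler must use such a cover and pay for it, even though its advice depends on the data.

**Theorem 3 (Optimality).** If the parameters are not critical, every quilting sampler whose error is bounded away from $1$ has expected cost at least $n^{\omega-o(1)}$.

*Proof.* See Appendix A.

## 6 Evaluating the Exponent

### 6.1 Upper Bounds

The average degree is bounded exactly when $cz\ge1$. We call this case *sparse*.

**Theorem 4 (Bounds for All Initiators).** Up to a factor $n^{o(1)}$, the expected running time of Algorithm 1 satisfies the following bounds for every $c$.

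(i) It is at most $n+e_M+(|\Sigma|^de_M)^{1/2}$.

(ii) It is at most $n^{2-\varepsilon}+e_M$, where $\varepsilon>0$ depends only on $\Sigma$ and $\mu$.

(iii) For balanced binary attributes it is at most $n^{8/5}+e_M$, and at most $n^{3/2}$ in the sparse case.

(iv) For binary attributes with any $\mu$ and a symmetric positive semidefinite $\Theta$, it is at most $n^{4/3}+e_M$, and at most $n^{9/8}$ in the sparse case.

*Proof.* See Appendix A.

### 6.2 Lower Bounds

**Theorem 5 (Obstructions to Linear Cost).** In both of the following cases the parameters are not critical.

(i) If $cz\le1$ and $C_W(\pi^*)>2\nu-z$, then $\omega>2-cz$. Quilting therefore costs polynomially more than $n+e_M$.

(ii) Let $\Theta=\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$, $\mu=(1-m,m)$ and $c=1/z$. Then $\omega\to2$ as $m\to0$.

*Proof.* See Appendix A.

Part (i) says that, for a graph with at least about $n$ edges, almost linear quilting needs at least about $2^{dC_W(\pi^*)}$ edges.

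For an example, take $\Theta=\left(\begin{smallmatrix}1&1/3\\1/3&1\end{smallmatrix}\right)$ with balanced attributes and $\nu=z=\log(3/2)<0.585$. The two bits of $\pi^*$ are uniform and differ with probability $1/4$. With $H_2$ the binary entropy, Wyner's (1975) formula for this source gives
$$C_W(\pi^*)=1+H_2\!\left(\tfrac14\right)-2H_2\!\left(\tfrac12-\tfrac1{2\sqrt2}\right)>0.609.$$
Hence $1<\omega\le9/8$. For comparison, the KPGM used by the earlier samplers has $(8/3)^d>n^{2.4}$ expected edges here.

In this example the lower bound comes entirely from independence. One can select each coordinate with probability $2/3$ and connect the nodes that agree on the selected coordinates. This gives every edge the right probability at linear expected cost, but the output is a union of cliques.

## 7 Conclusion

We determined the optimal exponent for quilting a MAGM, for all fixed noncritical parameters, and gave an algorithm that attains it. This answers the question about unbalanced attributes and shows how far hashing can go when $d>\log n$.

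The result has two limits. First, the $n^{o(1)}$ factor is large, and we make no claim about practical speed. Second, Theorem 3 is a bound on quilting samplers only. It does not apply to methods based on fast matrix multiplication, or to generators that never produce the attributes. An unrestricted sampler with one exponent below $2$ for the whole family in Theorem 5(ii) would list the orthogonal pairs among random vectors. The average-case algorithm of Alman et al. (2024) for that problem has a saving that vanishes as $c$ grows.

## A Technical Proofs

Write $\chi_X=-\mathbb E\log\mu_X$ and $\chi_Y=-\mathbb E\log\mu_Y$. Then $\alpha=\nu-\chi_X+H(X)$, and every word of type $\pi_X$ has probability $2^{-d\chi_X}$. The chain rule gives
$$\begin{aligned}\alpha+I(U;Y|X)&=\nu-\chi_X+H(X,U)-H(U|X,Y)\\&=\nu-\chi_X+H(X,Y)-H(Y|X,U),\end{aligned}\tag{1}$$
$$\gamma+\kappa+I(X;Y|U)=2\nu-\chi_X-\chi_Y+H(U)+H(X|U)+H(Y|U)-H(U|X,Y),\tag{2}$$
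$$\tau_1+\tau_2=\gamma+I(X,Y;U)+I(X;Y|U).\tag{3}$$

### Proof of Lemma 1

Let block $k$ have length $d_k$ and type $\pi_k$. Round $\pi_kP_{U|XY}$ to a type $P_k$ of length $d_k$ whose $(X,Y)$-marginal is exactly $\pi_k$. Rounding separately for each $(a,b)$ changes every entry by at most $1/d_k$, and hence every entropy by $o(1)$, uniformly. A subscript $k$ denotes a quantity computed under $P_k$.

Consider the words of length $d_k$ whose type is the $U$-marginal of $P_k$. Each pair of type $\pi_k$ is completed to joint type $P_k$ by at least a fraction $2^{-d_kI_k(X,Y;U)-O(\log d)}$ of these words. There are $2^{O(d_k)}$ pairs. Greedy set cover therefore finds, in time $2^{O(\sqrt d)}$, a set $\mathcal C_k$ of at most $2^{d_kI_k(X,Y;U)+O(\log d)}$ words that completes every pair.

Index the rectangles by $u\in\prod_k\mathcal C_k$. Let $\mathcal A_u$ consist of the $x$ for which, on every block $k$, the type of $(x,u)$ is the $(X,U)$-marginal of $P_k$. Define $\mathcal B_u$ in the same way. These rectangles cover the class.

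All words of $\mathcal C_k$ have the same type, so $A$ and $B$ do not depend on $u$. Every set in (ii) is a product over blocks, and enumerating its factors proves (ii).

By the type estimates,
$$\log L\le\sum_kd_k\big(H_k(U)-H_k(U|X,Y)\big)+o(d),$$
$$\log A\le d(\nu-\chi_X)+\sum_kd_kH_k(X|U),$$
and similarly for $B$. Undoing the rounding costs $o(d)$.

For a fixed channel, $H(U|X,Y)$ is linear in the law of $(X,Y)$, while $H(U)$, $H(X|U)$ and $H(Y|U)$ are concave. Since $\pi=\sum_k(d_k/d)\pi_k$, each sum is at most $d$ times the corresponding quantity under $\pi P_{U|XY}$, plus $o(d)$. Now (1) and (2) give (i). ∎

### Proof of Theorem 1

**Omitted types.** Consider a type in $\mathcal P$ that the algorithm omits. If $\alpha<-d^{-1/2}$, the expected number of nodes of type $\pi_X$ is at most $2^{-\sqrt d}$, and the same applies to $\beta$. If $\gamma<-d^{-1/2}$, the expected number of non-loop edges of type $\pi$ is at most $2^{-\sqrt d}$. There are $d^{O(1)}$ types, so omitting these changes the law by $2^{-\Omega(\sqrt d)}$. Pairs whose type is outside $\mathcal P$ are never edges.

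**Loads.** Over all classes there are $2^{O(d)}$ rectangles and patches. By (B1), with probability $1-2^{-\Omega(d^2)}$, every $\mathcal A_u$ contains the attributes of at most $d^2\max\{1,A\}$ nodes, and likewise every $\mathcal B_u$. Fix attributes with this property. The number $N$ of sources in any patch then has mean at most $d^2$, so $\mathbb P(N>K)\le2^{-K}$.

**One patch.** A given node with attributes in $\mathcal A_u$ is chosen as the source if it joins the patch, is among the first $K$ sources, and has its position drawn. This has probability at most $p_S/K$. Summed over nodes, the shortfall from $p_S/K$ is
$$\mathbb E(N-K)^+/K\le n2^{-K}.$$
The target is chosen independently, and the same estimate applies to it.

Thus the patch is within total variation distance $2n2^{-K}$ of an *ideal patch*. An ideal patch proposes at most one pair, and proposes each pair of nodes in the rectangle with probability exactly $p_Sp_T/K^2$.

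**All patches.** Since $w\ge q\ge p_Sp_T$, we have $R\ge K^2$. By (B1), $\mathbb P(R_u>6R)\le2^{-6R}$. Up to a total error $2^{-\Omega(d^2)}$, we may therefore assume that every rectangle runs an independent $\mathrm{Poisson}(R)$ number of independent ideal patches.

By Poisson splitting, the numbers of proposals of the pairs in a rectangle are then independent Poisson variables with mean $Rp_Sp_T/K^2=w$. A pair in the current class lies in $h\ge1$ rectangles, and each of its proposals is kept with probability $1/h$. The numbers of kept proposals are therefore independent $\mathrm{Poisson}(w)$ variables.

So the edges appear independently with probability $1-e^{-w}$, which is within $e^{-d^2}$ of $q$. Different classes use independent randomness and produce disjoint sets of pairs. Summing the errors completes the proof. ∎

### Proof of Theorem 2

Fix a class. We have $w\le2d^2q$, by considering $q\le1/2$ and $q>1/2$ separately. The expected number of source memberships is
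$$L\lceil6R\rceil Ap_S\le7K^2w\,\frac{LA}{p_T}\le d^{O(1)}\max\{2^{-sd}LA,\ 2^{-\kappa d}LAB\}.$$
By Lemma 1 this is at most $2^{d(\max\{\tau_1,\tau_3\}+o(1))}$. The same argument bounds the target memberships by $2^{d(\max\{\tau_2,\tau_3\}+o(1))}$.

The expected number of pairs $i\ne j$ in a patch is at most $(Ap_S)(Bp_T)\le Ap_S$. So collisions contribute no more to the cost than memberships do.

A node generates its memberships by geometric skips through its list of eligible patches, using Lemma 1(ii). We then sort the memberships by patch, and each nonempty patch makes at most one proposal. The expected time for the class is thus $2^{o(d)}(n+2^{d\tau(\pi)})$.

There are $2^{o(d)}$ classes. Every limit point of the types used, as $d\to\infty$, lies in $\mathcal K$. Compactness and the continuity of $\tau$ give the bound $n^{\omega+o(1)}$. ∎

### Proof of Lemma 2

We turn the cover into an auxiliary random variable, as Braun and Pokutta (2013) do for nonnegative factorizations. Let $(\mathbf X,\mathbf Y)$ be uniform on the pairs of type $\pi$ that satisfy the hypothesis. Then
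$$H(\mathbf X,\mathbf Y)\ge dH(\pi)-O(\log d).$$
Given $(\mathbf X,\mathbf Y)=(x,y)$, let $W=u$ with probability proportional to $\phi_u(x)\psi_u(y)$. Put
$$s_0=-\tfrac1d\mathbb E\log\phi_W(\mathbf X)\ge0,\qquad t_0=-\tfrac1d\mathbb E\log\psi_W(\mathbf Y)\ge0,\qquad v=(s_0+t_0-\kappa)^+.$$
The hypothesis gives $H(W|\mathbf X,\mathbf Y)\ge d(s_0+t_0-\kappa)-\log d$, and this entropy is also nonnegative. Therefore
$$H(W)\ge d\big(H(\pi)+v\big)-H(\mathbf X,\mathbf Y|W)-O(\log d).$$
Applying (B3) conditionally on $W$ gives
$$\mathbb E\log\Phi_W\ge d(\nu-\chi_X-s_0)+H(\mathbf X|W)-O(1),$$
and there is a symmetric bound for $\Psi_W$. Now apply (B3) to $W$. Up to additive terms $O(\log d)$,
$$\begin{aligned}
\log\textstyle\sum_u\Phi_u&\ge d\big(\nu-\chi_X+H(\pi)-(s_0-v)\big)-H(\mathbf Y|\mathbf X,W),\\
\log\textstyle\sum_u\Psi_u&\ge d\big(\nu-\chi_Y+H(\pi)-(t_0-v)\big)-H(\mathbf X|\mathbf Y,W),\\
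\log\textstyle\sum_u\Phi_u\Psi_u&\ge d\gamma+I(\mathbf X;\mathbf Y|W).
\end{aligned}\tag{4}$$
The last line uses $v-s_0-t_0\ge-\kappa$.

We claim that $(s_0-v)^++(t_0-v)^+\le\kappa$. This is clear if $v=0$. If $v>0$, the two differences are $\kappa-t_0$ and $\kappa-s_0$, and each of them and their sum are at most $\kappa$. So we can choose $s,t\ge0$ with $s+t=\kappa$, $s\ge s_0-v$ and $t\ge t_0-v$.

It remains to pass to a single letter, which is the tensorization argument for the region of tension. Let $J$ be an independent uniform coordinate, and put
$$(X,Y)=(\mathbf X_J,\mathbf Y_J),\qquad U=(W,J,\mathbf X_{<J},\mathbf Y_{<J}).$$
Then $(X,Y)$ has law exactly $\pi$. The chain rule gives $H(\mathbf X,\mathbf Y|W)=dH(X,Y|U)$. The chain rule followed by removal of conditioning gives
$$H(\mathbf Y|\mathbf X,W)\le dH(Y|X,U),\qquad H(\mathbf X|\mathbf Y,W)\le dH(X|Y,U).$$
Subtracting these two inequalities from the equality yields $I(\mathbf X;\mathbf Y|W)\ge dI(X;Y|U)$.

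By (1), the right sides of (4) are at least $d\tau_1$, $d\tau_2$ and $d\tau_3$. The largest of these is at least $d\tau(\pi)$. ∎

### Proof of Theorem 3

The cost is always at least $n$, so assume $\mathcal K\ne\emptyset$. Since the parameters are not critical, some distribution has $\alpha,\beta,\gamma>0$. These functions are concave, so such distributions are dense in $\mathcal K$. By continuity of $\tau$, it suffices to prove the lower bound $2^{d(\tau(\pi)-o(1))}$ for a sequence of types $\pi\in\mathcal P$ converging to one of them.

Let $\mathcal T$ be the set of pairs of type $\pi$, let $\mathcal T_X$ and $\mathcal T_Y$ be its projections, and let $q=2^{-\kappa d}$. Let $\ell$ bound the advice length. Fix $\delta>0$ and put
$$C=2^{d(\tau(\pi)-\delta)},\qquad \Lambda=(\ell+d)^2=n^{o(1)}.$$
Note that $2^{\ell+O(d)}e^{-\Lambda/16}=o(1)$.

Take disjoint sets $V_1,V_2$ of $\lfloor n/2\rfloor$ nodes each. Put $N_X=|V_1|\mu^{\otimes d}(\mathcal T_X)$ and $N_Y=|V_2|\mu^{\otimes d}(\mathcal T_Y)$. Both are $n^{\Omega(1)}$.

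**Three kinds of advice.** Fix an advice string $r$. Let $\phi_u(x)$ and $\psi_u(x)$ be the probabilities that a node with attributes $x$ joins patch $u$ as a source and as a target.

Call $(x,y)\in\mathcal T$ *missed* if $\sum_u\phi_u(x)\psi_u(y)<q/d$. Call $x\in\mathcal T_X$ *heavy* if $\sum_u\phi_u(x)>C/N_X$. Let $\tilde\phi_u$ equal $\phi_u$ on the non-heavy elements of $\mathcal T_X$ and zero elsewhere, and put $\tilde\Phi_u=|V_1|\,\mathbb E\tilde\phi_u$. Make the symmetric definitions for targets. Then
$$\sum_u\tilde\Phi_u\le C,\qquad\sum_u\tilde\Psi_u\le C.$$
Call $u$ *large* if $\tilde\Phi_u,\tilde\Psi_u\ge\Lambda$. For large $n$, every $r$ satisfies at least one of the following.

(a) At least half of $\mathcal T$ is missed.

(b) At least an eighth of $\mathcal T_X$, or of $\mathcal T_Y$, is heavy.

(c) $\sum_{u\text{ large}}\tilde\Phi_u\tilde\Psi_u\ge C$.

Suppose none of these holds. A uniform element of $\mathcal T$ has uniform projections, so at least a quarter of $\mathcal T$ is not missed and has no heavy endpoint. Hence Lemma 2 applies to $(\tilde\phi_u,\tilde\psi_u)$. But
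$$\sum_u(\tilde\Phi_u+\tilde\Psi_u+\tilde\Phi_u\tilde\Psi_u)\le(3+2\Lambda)C,$$
which contradicts that lemma because $n\le3|V_1|$.

**Kinds (b) and (c) are expensive.** Suppose that (b) holds for $\mathcal T_X$; the other case is symmetric. By (B2), at least $N_X/16$ nodes of $V_1$ have heavy attributes, except with probability $e^{-N_X/64}\le e^{-\Lambda/16}$. When this happens, the expected cost given the attributes and $r$ is at least $C/16$.

Suppose that (c) holds. There are at most $C=2^{O(d)}$ large patches. By (B2), each of them satisfies
$$\sum_{i\in V_1}\phi_u(f(i))\ge\tilde\Phi_u/2\quad\text{and}\quad\sum_{j\in V_2}\psi_u(f(j))\ge\tilde\Psi_u/2,$$
except with probability $2e^{-\Lambda/8}$. When all these inequalities hold, the expected cost given the attributes and $r$ is at least $C/4$.

By a union bound, with probability $1-o(1)$ over the attributes, these conclusions hold for all strings $r$ simultaneously.

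**Kind (a) gives the wrong graph.** Choose $\Lambda$ pairs of node groups, with all $2\Lambda$ groups disjoint and of size $g=\lfloor n/(2\Lambda)\rfloor$. Under the MAGM, let $M$ be the expected number of edges of type $\pi$ from the first group of a pair to the second. Then $M=2^{d(\gamma+o(1))}$.

Fix $r$ of kind (a), and count those edges whose attribute pair is missed. This count has mean at least $M/2$. Two of its indicators are independent unless they share a source or a target. All elements of $\mathcal T_X$ have the same probability of receiving a partner in $\mathcal T$, and likewise for $\mathcal T_Y$. So the variance is at most
$$M+\frac{M^2}{g\,\mu^{\otimes d}(\mathcal T_X)}+\frac{M^2}{g\,\mu^{\otimes d}(\mathcal T_Y)}=o(M^2).$$
By Chebyshev's inequality, the count is at least $M/4$ with probability at least $1/2$.

Let $F_r$ be the sum of the counts over the $\Lambda$ independent pairs of groups. By (B2), $F_r\ge\Lambda M/16$ except with probability $e^{-\Lambda/16}$. Let $\mathcal E$ be the event that this inequality holds for every $r$ of kind (a). This event depends only on the attributes and the graph, and it has probability $1-o(1)$ under the MAGM.

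Now run a sampler with error at most $\epsilon_0<1$, and let $\mathbf r$ be its advice. The event $\mathcal E$ has probability at least $1-\epsilon_0-o(1)$. Given the attributes and $\mathbf r$, a missed pair shares a patch with probability less than $q/d$. Hence $\mathbb EF_{\mathbf r}\le\Lambda M/d$, and Markov's inequality gives
$$\mathbb P(\mathcal E\text{ holds and }\mathbf r\text{ is of kind (a)})\le16/d.$$
So $\mathbf r$ is of kind (b) or (c) with probability at least $1-\epsilon_0-o(1)$. The expected cost is therefore at least $(1-\epsilon_0-o(1))C/16$. Since $\delta$ was arbitrary, the theorem follows. ∎

### Proof of Theorem 4

**Part (i).** Let $U$ record an independent coin, and reveal $X$ with probability $\lambda$ and $Y$ otherwise. Take $s=\lambda\kappa$. Then $\tau_3=\gamma$, and (3) gives $\tau_1+\tau_2\le\gamma+\log|\Sigma|$.

At $\lambda=1$ we have $\tau_1\le\nu$, and at $\lambda=0$ we have $\tau_2\le\nu$. So either one of these endpoints has $\max\{\tau_1,\tau_2\}\le\nu$, or $\tau_1-\tau_2$ changes sign and vanishes at some $\lambda$. Thus
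$$\tau(\pi)\le\max\{\nu,\ \gamma,\ (\gamma+\log|\Sigma|)/2\}.$$
Part (i) follows because $\gamma\le2\nu-z$.

**A general bound.** Suppose that $\theta_{ab}=\sum_vp_v\mathbf 1[a\in F_v]\mathbf 1[b\in G_v]$ for finitely many weights $p_v>0$ and sets $F_v,G_v\subseteq\Sigma$. Call
$$\max\Big\{\sum_vp_v\mu(F_v),\ \sum_vp_v\mu(G_v)\Big\}$$
the *load* of this decomposition. Suppose the load is at most $1+\eta(1-Z)$, where $\eta\ge0$. By convexity it is then at most $Z^{-\eta}$.

Given $(X,Y)=(a,b)$, let $U=v$ with probability $p_v\mathbf 1[a\in F_v]\mathbf 1[b\in G_v]/\theta_{ab}$. Then $H(U|X,Y)=-\mathbb E\log p_U-\kappa$. By (1) and (B3),
$$\alpha+I(U;Y|X)=\nu+\kappa+H(X,U)+\mathbb E\log(p_U\mu_X)\le\nu+\kappa+\eta z,$$
and the same bound holds for $\beta+I(U;X|Y)$. By (2), with (B3) applied first conditionally on $U$ and then to $U$,
$$\gamma+I(X;Y|U)\le2\nu+H(U)+\mathbb E\log\big(p_U\mu(F_U)\mu(G_U)\big)\le2\nu-z.$$

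For a constant $U$ the corresponding bounds are $\nu$ and $2\nu-\kappa$. Use the first choice with probability $\lambda$ and the constant otherwise, recording the coin, and take $s=t=\kappa/2$. For every $\lambda\in[0,1]$ this gives
$$\tau(\pi)\le\max\{\nu+\lambda(\kappa+\eta z)-\kappa/2,\ \ 2\nu-\lambda z-(1-\lambda)\kappa\}.\tag{5}$$

Put $\varepsilon=2/(3+2\eta)$. If $\kappa\ge\varepsilon\nu$, take $\lambda=0$. Otherwise take the largest $\lambda\le1$ with $\lambda z\le\varepsilon\nu$. In both cases (5) gives
$$\tau(\pi)\le\max\{(2-\varepsilon)\nu,\ 2\nu-z\}.$$
The running time is therefore at most $n^{o(1)}(n^{2-\varepsilon}+e_M)$.

In the sparse case $z\ge\nu$. If $\kappa\ge\nu$, then $\lambda=0$ gives $\tau(\pi)\le\nu$. Otherwise $\lambda=(\nu-\kappa/2)/((1+\eta)z)$ makes the two terms of (5) equal. With $k=\kappa/\nu$ we obtain
$$\frac{\tau(\pi)}\nu\le2-k-\frac{(1-k)(1-k/2)}{1+\eta}.$$
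This is at most $3/2$ for $\eta=1$ and at most $9/8$ for $\eta=0$.

**Parts (ii)–(iv).** It remains to find the decompositions. For fixed $\eta$, the load condition is preserved under convex combinations of initiators. Every initiator is a convex combination of $0/1$ matrices, so for (ii) and (iii) it suffices to treat those.

For (ii), the all-ones matrix has load $1$. Any other $0/1$ matrix has $1-Z\ge\min_a\mu_a^2$, and splitting it into rows gives load at most $|\Sigma|$. So $\eta=|\Sigma|/\min_a\mu_a^2$ works.

For (iii), a $2\times2$ matrix of zeros and ones has load at most $1$ unless it has exactly three ones. In that case $Z=3/4$, and averaging the splitting into rows with the splitting into columns gives load $5/4$. So $\eta=1$ works, and $\varepsilon=2/5$.

For (iv), write $\theta_{ab}=\sqrt{\theta_{aa}\theta_{bb}}\,\big(\rho+(1-\rho)\mathbf 1[a=b]\big)$ with $\rho\in[0,1]$. This is the mean of the following random matrix. Take the all-ones matrix with probability $\rho$ and the identity otherwise. Then keep each row $a$ and each column $a$ independently with probability $\sqrt{\theta_{aa}}$, and set the others to zero. The result never has exactly three ones, so its load is at most $1$ for every $\mu$. Thus $\eta=0$ works, and $\varepsilon=2/3$. ∎

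### Proof of Theorem 5

In both parts $\gamma(\pi^*)=2\nu-z\ge\nu$, and $X$ and $Y$ are dependent under $\pi^*$. Since $\beta\le\nu$,
$$\alpha=\gamma-\beta+I(X;Y)+\kappa>0,$$
and likewise $\beta>0$. So $\pi^*\in\mathcal K$ and the parameters are not critical. Let $U,s,t$ attain $\tau(\pi^*)$.

**Part (i).** Suppose $\tau(\pi^*)\le\gamma$. Then $\tau_3\le\gamma$ forces $I(X;Y|U)=0$, and (3) gives $I(X,Y;U)\le\gamma$. This contradicts $C_W(\pi^*)>\gamma$. Hence $\omega>c\gamma=2-cz$.

**Part (ii).** Here $\kappa=0$ and $\gamma=\nu=-\log(1-m^2)$. Each of $X$ and $Y$ equals $1$ with probability $p=m/(1+m)$.

We have $I(X;Y)=\alpha+\beta-\gamma\le\nu$, so a constant auxiliary variable shows that $\tau(\pi^*)\le2\nu$. For the optimal $U$ it follows that $I(U;X|Y)\le2\nu$. Hence
$$I(U;X)\le I(X;Y)+I(U;X|Y)\le3\nu=O(m^2).$$

Put $p_U=\mathbb P(X=1|U)$ and $p'_U=\mathbb P(Y=1|U)$. Relative entropy dominates squared Hellinger distance, so $\mathbb E(\sqrt{p_U}-\sqrt p)^2=O(m^2)$. Therefore $p_U/p\to1$ in probability as $m\to0$, and by symmetry $p'_U/p\to1$ in probability.

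Given $U$, the event $X=Y=1$ has probability zero, whereas the product of the conditional marginals gives it probability $p_Up'_U$. By data processing,
$$I(X;Y|U)\ge\mathbb E\big[-\log(1-p_Up'_U)\big]\ge(1-o(1))\,p^2\log e=(1-o(1))\nu.$$
Thus $\tau(\pi^*)\ge\tau_3\ge(2-o(1))\nu$. Since a constant $U$ gives $\omega\le2$ for all parameters, $\omega\to2$. ∎

## B Standard Estimates

**Types** (Csiszár and Körner, 2011). Over a fixed alphabet there are $(d+1)^{O(1)}$ types of length $d$. The number of words of type $P$ lies between $2^{dH(P)}/(d+1)^{O(1)}$ and $2^{dH(P)}$. The number of words that complete a given word to a compatible joint type obeys the same bounds, with the conditional entropy in place of $H(P)$.

**Chernoff bounds** (Dubhashi and Panconesi, 2009). Let $N$ be a sum of independent $[0,1]$-valued random variables, or a Poisson variable. Then
$$\mathbb P(N\ge t)\le2^{-t}\quad\text{for }t\ge6\,\mathbb EN,\tag{B1}$$
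$$\mathbb P(N\le\mathbb EN/2)\le e^{-\mathbb EN/8}.\tag{B2}$$

**Gibbs' inequality.** For a finite random variable $V$ and a function $g\ge0$, Jensen's inequality gives
$$\log\sum_vg(v)\ge H(V)+\mathbb E\log g(V).\tag{B3}$$
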